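# How Many Forests Does Forest Density Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a mixture of $M$ forest densities, fitted to $n$ observations in $d$ dimensions, can approach the risk of the best single forest. The true density need not be a forest. Only its bivariate marginals are assumed to be smooth and bounded above and below. We prove that, for $\log M$ up to order $dn^{-2/3}$, every such estimator has worst case excess risk at least of order $\min\{d/\sqrt n,\ d^{3/2}/(n\sqrt{\log M})\}$, however its graphs, parameters and weights are chosen. An average of random spanning trees attains this bound, up to a factor $\log d$ and the cost of estimating the marginals. We also show that the restriction on $M$ marks a real transition: just beyond it, the cost of not knowing the graph disappears. For twice differentiable marginals in high dimensions, $\exp(\widetilde\Theta(dn^{-2/3}))$ forests are therefore necessary and sufficient for the optimal rate. We also determine the tradeoff for unrestricted discrete distributions, where no such transition occurs.

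## 1. Introduction

A high dimensional density cannot be estimated well without structure. A forest is a convenient structure to impose, because it involves only two variables at a time. Liu, Xu, Gu, Gupta, Lafferty and Wasserman (2011) analyzed forest estimators without assuming that the structure is correct. They compare the risk $R(\hat p)$, the expected negative log-likelihood, with the risk $R^*$ of the best forest. For Hölder marginals with exponent $\beta$, their bound for a spanning tree is

$$R(\hat p)-R^*=O_P\Big(d\,n^{-\gamma/2}\sqrt{\log (nd)}\Big),\qquad \gamma=\frac{\beta}{1+\beta}.\tag{1.1}$$

If the best graph were known, the optimal rate would be $dn^{-\gamma}$. This paper determines how far (1.1) can be moved toward that rate by an estimator built from a given number of forests.

The two extremes are familiar. For discrete variables, Bhattacharyya et al. (2021) proved that selecting one nearly optimal tree takes order $d^2/\varepsilon^2$ observations, which corresponds to excess risk $d/\sqrt n$. On the other hand, the progressive mixture rule of Yang (2000) and Catoni (2004), applied to all $d^{d-2}$ trees, pays only $d\log d/n$ for the unknown graph. Mixtures over all trees were developed by Meilă and Jaakkola (2006) and Kirshner (2007), and were given learning guarantees by Bhattacharyya et al. (2024). Other work on continuous variables concerns a single graph (Liu, Lafferty and Wasserman, 2012; Györfi, Kontorovich and Weiss, 2021).

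Between these extremes lie mixtures of a moderate number of trees (Meilă and Jordan, 2000), including randomized and bagged ensembles (Ammar et al., 2008; Schnitzler et al., 2011). They allow exact inference one component at a time, and they often predict better than a single tree. In bounded regression, two elements of a dictionary already suffice for the fast aggregation rate (Audibert, 2007). Results of that kind depend on the range of the loss, however, and here the range grows with $d$. We know of no earlier lower bound on the number of trees needed to compete with the best tree.

Our main contribution is to determine the minimax excess risk of mixtures of $M$ forests. Up to logarithmic factors, it is as follows.

| Number of forests | Minimax excess risk |
|---|---|
| $\log M\le d/n$ | $dn^{-\gamma}+d/\sqrt n$ |
| $d/n\le\log M\le c\,dn^{-2/3}$ | $dn^{-\gamma}+d^{3/2}/(n\sqrt{\log M})$ |
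| $\log M\ge C(1+dn^{-2/3})\log^3(nd)$ | $dn^{-\gamma}$ |

Thus $e^{d/n}$ forests do no better than one. For $\beta>2$, the risk then decreases gradually to $dn^{-2/3}$ and falls abruptly to $dn^{-\gamma}$.

The lower bound uses distributions under which exponentially many forests give nearly the same likelihood to a typical observation. Averaging these forests is useless except on a rare event, and that event is observed too seldom to reveal the best one. A mixture can still exploit the near ties themselves, and it gains about $\log M$ by doing so. The transition occurs where this gain equals $d^{3/2}/(n\sqrt{\log M})$. Our last upper bound shows that a gain of this kind is available for every difficult distribution.

Section 2 fixes notation and states the results we use. Section 3 describes the estimators, and Section 4 gives the lower and upper bounds. Section 5 treats discrete variables. The proofs are in the appendix.

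## 2. Preliminaries and Notation

Let $X^{(1)},\dots,X^{(n)}$ be independent with density $p$ on $[0,1]^d$, and write $p_v$ and $p_{uv}$ for the marginals of $p$. A *forest density* has the form

$$q(x)=\prod_v q(x_v\mid x_{\mathrm{pa}(v)}),$$

where $\mathrm{pa}(v)$ is the parent of $v$ in a rooted forest, and is empty for a root. Equivalently, $q$ is a product of nonnegative functions attached to the vertices and edges of a forest. In particular, a forest density conditioned on a product set is again a forest density. Let $\mathcal P_{d,M}$ be the family of mixtures of at most $M$ forest densities. We place no restriction on the components or the weights.

The risk of $q$ is $R(q)=-\mathbb E\log q(X)$, and $R^*$ is its minimum over $\mathcal P_{d,1}$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and identify a forest with its edge set. For a forest $F$, let

$$p_F=\prod_v p_v\prod_{uv\in F}\frac{p_{uv}}{p_up_v}.$$

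**Proposition 2.1** (Chow and Liu, 1968; Bach and Jordan, 2003). *There is a spanning tree $F^*$ with $R^*=R(p_{F^*})$.*

A *tree law* is a distribution $\pi(F)\propto\prod_{e\in F}w_e$ on the spanning trees of the complete graph, with all $w_e>0$. Let $\mathcal C$ be the row space of the signed vertex-edge incidence matrix. Let $\Pi$ be the orthogonal projection onto $\mathrm{diag}(\sqrt{w_e})\,\mathcal C$.

**Proposition 2.2** (Burton and Pemantle, 1993). *For every edge set $S$, we have $\pi(S\subset F)=\det(\Pi_{ee'})_{e,e'\in S}$.*

For $e\ne e'$, put $\omega_{ee'}=\Pi_{ee'}^2$. This is minus the covariance of the two edge indicators. Since $\Pi^2=\Pi$,

$$\sum_{e'\ne e}\omega_{ee'}\le\pi(e\in F),\qquad \sum_{\{e,e'\}}\omega_{ee'}\le d.\tag{2.1}$$

For real numbers $y_e$ and $\Lambda=\mathrm{diag}(y_e)$, the same identity gives

$$\mathrm{Var}_\pi\Big(\sum_{e\in F}y_e\Big)=\sum_{\{e,e'\}}\omega_{ee'}(y_e-y_{e'})^2=\|(I-\Pi)\Lambda\Pi\|_{\mathrm{Fr}}^2 .\tag{2.2}$$

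**Proposition 2.3** (Yang, 2000; Catoni, 2004). *Given $N$ fixed densities and $n$ observations from any distribution, the progressive mixture rule returns a convex combination of these densities. Its expected risk exceeds the smallest of their risks by at most $\log N/(n+1)$.*

Our bounds are expressed through

$$\tau=\tau(n,d,M)=\min\left\{\frac d{\sqrt n},\ \frac dn\sqrt{1+\frac d{\log M}}\right\},$$

where the second term is infinite for $M=1$.

## 3. Density Estimation for Mixtures of Forests

We split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n_1=\lfloor n/3\rfloor$. The basic estimator has two steps and uses the first two parts. The third part is used only in Section 3.3.

### 3.1. Step 1: Fitting compatible marginals

The bivariate marginals will lie in a closed convex class $\mathcal H$ of densities with bounded Hölder norm $\|\cdot\|_\beta$ and lower bound $c_1$. This class is specified in Section 4.1. From $\mathcal D_1$, form estimates satisfying

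$$\mathbb E\|\tilde p_{uv}-p_{uv}\|_2^2\le Cn^{-\gamma}.$$

The standard projection estimator on piecewise polynomials, with mesh of order $n^{-1/(2+2\beta)}$, has this property.

For each $u$, take the $u$-marginal of one estimate $\tilde p_{uv}$. Let $q_u$ be its $L_2$ projection onto the set of marginals of members of $\mathcal H$. Then let $q_{uv}$ be the $L_2$ projection of $\tilde p_{uv}$ onto

$$\mathcal C_{uv}=\{f:\ f\text{ has marginals }q_u,q_v,\ \ f\ge c_1^2/2,\ \ \|f\|_\beta\le L'\},$$

where $L'$ is a sufficiently large constant. For an edge $e=uv$, define

$$r_e=\frac{q_{uv}}{q_uq_v},\qquad \ell_e=\log r_e,\qquad b_e=\|\ell_e\|_\infty .$$

Because the marginals agree, $q_F=\prod_vq_v\prod_{e\in F}r_e$ is a density for every tree $F$. There is a constant $B\ge3$ such that all $q_v$ and $r_e$ take values in $[1/B,B]$. Put $b=\log B$.

### 3.2. Step 2: Sampling the trees

Let $\pi_1$ be the uniform tree law. Go through $\mathcal D_2$, and on its $t$th observation $X$ update

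$$\pi_{t+1}(F)\propto\pi_t(F)\,q_F(X)^{\eta}.\tag{3.1}$$

Each $\pi_t$ is a tree law, so it can be sampled in polynomial time. This use of exponential weights follows Bhattacharyya et al. (2024).

Choose $t$ uniformly from $\{1,\dots,n_1\}$, draw $F_1,\dots,F_M$ independently from $\pi_t$, and output

$$\hat p=\frac1M\sum_{i=1}^Mq_{F_i}.\tag{3.2}$$

The learning rate depends on the size of the mixture. We take $\eta=c_*d/(bn\tau)$, where $c_*$ is the absolute constant in Lemma A.3.

### 3.3. Reweighting on a few coordinates

Our second estimator uses additional components to exploit pairs of edges with nearly equal log-likelihoods. It has integer parameters $s$ and $J$.

Order the edges so that $b_e$ is nonincreasing, and write $e\prec e'$ if $e$ comes first. A *probe* is a triple $(e,e',v)$ with $e\prec e'$, $v\in e$ and $b_e\ge d^{-1/2}$. It defines two functions with values in $[0,1]$:

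$$g=\frac{(\ell_e-\ell_{e'})^2}{4b_e^2},\qquad \bar g=\int g\,q_v(x_v)\,dx_v .$$

A list of at most $s$ probes $(e_j,e_j',v_j)$, possibly empty, is *admissible* if $v_j\notin e_i\cup e_i'$ for all $i<j$. For such a list, put

$$\phi=\exp\sum_j(\kappa\bar g_j-g_j),\qquad \kappa=B^{-8}/2.$$

This function involves at most $4s$ coordinates. Divide each of them into $J$ equal intervals, and let $\underline\phi$ equal the infimum of $\phi$ on each resulting cell. Finally, define

$$V(\pi)=\sum_{e\prec e'}\omega_{ee'}\,b_e^2 .$$

The estimator is constructed as follows.

1. Split $\mathcal D_2$ into $\lceil\log_2n\rceil$ batches of equal size $n'$, discarding any remainder. In each batch, run (3.1) from the uniform law with the varying rate $\eta_t=c_*\min\{1/b,\sqrt{s/V(\pi_t)}\}$.
2. For each law $\pi_1,\dots,\pi_{n'}$ of each batch, draw $3^s$ independent trees and let $\bar q$ be the average of their densities.
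3. For each $\bar q$ and each admissible list, form the candidate $\bar q\underline\phi/\int\bar q\underline\phi$.
4. Apply the progressive mixture rule to these candidates, using $\mathcal D_3$.

Each candidate is a mixture of at most $3^sJ^{4s}$ forest densities, one for each tree and cell. This is a form of cutset conditioning (Pearl, 1988).

## 4. Statistical Properties

Throughout, $d\ge4$ and $n$ exceeds a fixed constant. The positive constants $c$ and $C$ may change between occurrences. They depend only on the parameters in the following assumption.

### 4.1. Assumptions on the density

Let $\|f\|_\beta$ be the Hölder norm on the unit square. It controls the derivatives of order less than $\beta$ and the Hölder seminorms of the highest of these. Fix $\beta,L>0$ and $0<c_1<1<c_2$.

**Assumption 4.1.** Every $p_{uv}$ belongs to the class $\mathcal H$ of densities $f$ satisfying

- (D1) $\|f-1\|_\beta\le L$;
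- (D2) $c_1\le f\le c_2$.

These are the conditions of Liu et al. (2011), with the smoothness condition stated globally. Define

$$\Delta(n,d,M)=\inf_{\hat p}\ \sup_p\ \{\mathbb ER(\hat p)-R^*\}.$$

The infimum is over possibly randomized estimators with values in $\mathcal P_{d,M}$. The supremum is over densities satisfying Assumption 4.1.

### 4.2. Lower bound

**Theorem 4.1** (Lower bound).

*(a) For every $M$, we have $\Delta(n,d,M)\ge c\,dn^{-\gamma}$.*

*(b) There is $c_0>0$ such that, whenever $\log M\le c_0\,dn^{-2/3}$,*

$$\Delta(n,d,M)\ge c\,\tau(n,d,M).$$

*Under the same condition, every estimator with values in $\mathcal P_{d,M}$ has $R(\hat p)-R^*\ge c\tau$ with probability at least $1/7$, for some $p$ satisfying Assumption 4.1.*

Part (a) is the classical bivariate rate, summed over disjoint pairs. Part (b) is the main result. Its hard distributions have bivariate marginals of the form $1+\alpha\cos2\pi(x_u-x_v)$, so additional smoothness does not help.

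**Remark 4.1.** Liu et al. also compare with the best forest having $k$ edges. For $3\le k<d$, part (b) holds against that oracle with $k$ in place of $d$, even if the components may use more edges. It suffices to use $\min\{\lfloor k/3\rfloor,\lfloor d/4\rfloor\}$ blocks in the proof.

### 4.3. Upper bounds

The first lemma accounts for the error in the marginals.

**Lemma 4.1.** *Under Assumption 4.1, $\mathbb ER(q_{F^*})-R^*\le Cdn^{-\gamma}$.*

**Theorem 4.2** (Random trees). *Under Assumption 4.1, for every $M\ge1$, the estimator (3.2) satisfies*

$$\mathbb ER(\hat p)-R^*\le C\big(dn^{-\gamma}+\tau\log d\big).$$

So Theorem 4.1 is sharp within a factor $\log d$ throughout its range.

To illustrate, take $\beta\ge2$. With one forest, the minimax excess risk can tend to zero only if $d=o(\sqrt n)$. With two forests, it tends to zero whenever $d^{3/2}\log d=o(n)$. With polynomially many forests, it still fails to do so once $d\gg n^{2/3}\log n$.

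One might expect Theorem 4.1(b) to extend to all $M$. For $\beta>2$, it does not.

**Theorem 4.3** (Beyond the transition). *Let $\beta\ge2$. If $\log M\ge C(1+dn^{-2/3})\log^3(nd)$, then*

$$\Delta(n,d,M)\le C\Big(dn^{-\gamma}+\frac{d\log d\,\log n}{n}\Big).$$

*The bound is attained by the estimator of Section 3.3.*

These theorems give the table in the introduction. For $\beta<2$, its last row follows from Theorem 4.2. They also determine the number of forests needed for the optimal rate.

**Corollary 4.1.** *Let $\beta>1$ and $n\le d\le n^{O(1)}$. Let $M^*$ be the smallest $M$ with $\Delta(n,d,M)\le C'dn^{-\gamma}$, where $C'$ is a sufficiently large constant. For large $n$,*

$$c\,dn^{-a}\le\log M^*\le C\,dn^{-a}\log^3(nd),\qquad a=\frac2{1+\min\{\beta,2\}}.$$

*Proof.* Suppose $\log M\le c\,dn^{-a}$ with $c$ small. Then Theorem 4.1(b) applies, and its bound exceeds $C'dn^{-\gamma}$. For the upper bound, use Theorem 4.2 when $\beta<2$ and Theorem 4.3 when $\beta\ge2$. ∎

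## 5. Discrete Variables

The proof of Theorem 4.3 relies on the lower bound in (D2). For discrete distributions with no positivity condition, the tradeoff continues until $\log M$ is of order $d$. Let $\Delta_A(n,d,M)$ be the minimax excess risk over all distributions of $d$ variables with an alphabet of size $A$.

**Theorem 5.1.** *Fix $A\ge3$. For every $M\ge1$, with constants depending only on $A$,*

$$c\,\tau\le\Delta_A(n,d,M)\le C\,\tau\log d\,\log n .$$

Up to logarithms, the sample size needed for expected excess risk $\varepsilon\le1$ is therefore

$$\min\left\{\frac{d^2}{\varepsilon^2},\ \frac d\varepsilon\sqrt{1+\frac d{\log M}}\right\}.$$

The case $M=1$ agrees with Bhattacharyya et al. (2021). For two trees, and equally for polynomially many, the answer is $d^{3/2}/\varepsilon$. A nearly linear sample size requires $\exp(\widetilde\Omega(d))$ trees.

## 6. Conclusion

We have determined, up to logarithmic factors, how the excess risk of forest density estimation depends on the number of forests. A second tree extends the usable dimension from about $n^{1/2}$ to about $n^{2/3}$. In higher dimensions, the optimal rate requires $\log M$ to grow linearly with $d$.

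The lower bound concerns the number of components and not running time, since some very large mixtures have compact representations. The upper bounds hold in expectation. The exact logarithmic factors, including the width of the transition, remain open.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

**Part (a).** Perturb the uniform density on the square by randomly signed bumps of height $ch^\beta$, on a grid of mesh $h\asymp n^{-1/(2+2\beta)}$. Take each bump to be a product of two smooth functions with integral zero, so that the univariate marginals stay uniform. The standard application of Assouad's lemma (Tsybakov, 2009, Chapter 2) gives Bayes risk at least $cn^{-\gamma}$ in squared Hellinger distance. The same bound then holds in Kullback–Leibler divergence.

Place independent copies of this prior on $\lfloor d/2\rfloor$ independent pairs of variables. The resulting $p$ is a forest density, so the excess risk is $D(p\|\hat p)$. The Bayes estimator is the posterior mean, which factorizes over the pairs. Hence the Bayes risks add.

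**Part (b).** Write $m=\log M$. We repeatedly use the inequality

$$\mathbb E\max_iZ_i\le\lambda^{-1}\log\sum_i\mathbb Ee^{\lambda Z_i},\qquad\lambda>0.\tag{A.1}$$

The first lemma limits what a mixture can gain by choosing its parameters freely. It is a fractional Hölder argument in the spirit of Finner (1992).

**Lemma A.1.** *Suppose $p$ has positive bivariate marginals and is a product over blocks of at most four variables. If $q$ is any mixture of densities on forests $F_1,\dots,F_M$, then*

$$\mathbb E_p\log q\le\mathbb E_p\max_i\log p_{F_i}+16m.$$

*Proof.* Let $q'$ be a density on a rooted forest $F$. Put

$$z_v=\frac{q'(x_v\mid x_{\mathrm{pa}(v)})}{p(x_v\mid x_{\mathrm{pa}(v)})},\qquad\text{so that}\qquad \frac{q'}{p_F}=\prod_vz_v.$$

Choose a random vertex set $S$ as follows. Each block independently nominates at most one vertex, each vertex having probability $1/8$. Discard a nominee if its parent lies in another block that also has a nominee. Each vertex survives with probability at least $1/16$. Thin the survivors so that this probability is exactly $1/16$.

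Fix $S$ and condition on the blocks disjoint from it. The variables $z_v$, $v\in S$, are then independent with mean one. By the inequality of arithmetic and geometric means,

$$\mathbb E_p(q'/p_F)^{1/16}\le\mathbb E_S\,\mathbb E_p\prod_{v\in S}z_v=1 .$$

If $q_1,\dots,q_M$ are the components of $q$, then

$$\log q\le\max_i\log p_{F_i}+\max_i\log(q_i/p_{F_i}).$$

Apply (A.1) to the last term with $\lambda=1/16$. ∎

*The construction.* Regard $[0,1)$ as a circle. Put

$$f_\alpha(t)=1+\alpha\cos2\pi t,\qquad I(\alpha)=\int_0^1 f_\alpha\log f_\alpha .$$

Then $I'(\alpha)>0$ for $0<\alpha<1$. Fix $a\in(0,1/12]$ so small that $f_\alpha(x-y)\in\mathcal H$ for all $0\le\alpha\le2a$.

Form $K=\lfloor d/4\rfloor$ blocks of four variables, and make any remaining variables independent and uniform. Within a block, call the edges $12,34$ *rails*, the edges $13,24$ *rungs*, and the edges $14,23$ *diagonals*. Let

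$$T_{+1}=\{12,34,13\},\qquad T_{-1}=\{12,34,24\}.$$

We use two kinds of block distribution. The *tied* distribution $Q_*$ is the law of

$$(U,\ U+\zeta,\ U+\xi,\ U+\zeta+\xi)+(N_1,N_2,N_3,N_4)\pmod 1 .$$

All the variables on the right are independent. The variable $U$ is uniform, and the $N_i$ are uniform on $[-h,h]$. With $\nu=(\mathbb E\cos2\pi N_1)^2$, the densities of $\zeta$ and $\xi$ are $f_{2a/\nu}$ and $f_{a/\nu}$. We take $h$ small enough that $\nu\ge1/2$. The noise serves only to give $Q_*$ a joint density.

Under $Q_*$, each pair has density $f_\alpha(x_u-x_v)$. The amplitude $\alpha$ is $2a$ on the rails, $a$ on the rungs, and $a^2/\nu\le a/6$ on the diagonals. Moreover, almost surely,

$$|\log f_a(X_1-X_3)-\log f_a(X_2-X_4)|\le Ch.\tag{A.2}$$

For $0<\delta\le a/2$ and $\vartheta\in\{-1,0,1\}$, the *informative* distribution $Q_\vartheta$ has density

$$1+2a(\chi_{12}+\chi_{34})+(a+\vartheta\delta)\chi_{13}+(a-\vartheta\delta)\chi_{24},\qquad\chi_{uv}=\cos2\pi(x_u-x_v).$$

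This density is at least $1/2$. The chi-square bound gives $D(Q_{\pm1}\|Q_0)\le4\delta^2$.

Let $P_*$ be the product of copies of $Q_*$. For $\theta\in\{\pm1\}^K$, let $P_\theta$ be the product of the $Q_{\theta_j}$. The hard distributions are

$$p^\theta=(1-\epsilon)P_*+\epsilon P_\theta .$$

They satisfy Assumption 4.1, because pairs from different blocks are uniform under both terms.

Let $\tilde q_\theta$ be the forest density that uses $T_{\theta_j}$ in block $j$, with $f_{2a}$ on the rails and $f_a$ on the rung. Since $R^*\le R(\tilde q_\theta)$, every $q\in\mathcal P_{d,M}$ satisfies

$$R(q)-R^*\ge(1-\epsilon)\,\mathbb E_{P_*}\log\frac{\tilde q_\theta}q+\epsilon\,\mathbb E_{P_\theta}\log\frac{\tilde q_\theta}q .\tag{A.3}$$

We apply Lemma A.1 separately to $p=P_*$ and $p=P_\theta$. In either case, $\log p_F$ is a sum of $K$ independent bounded terms. The $j$th term involves only the edges of $F$ inside block $j$, and edges between blocks contribute zero.

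*The tied term.* Let $Z_j$ be the contribution of block $j$ to $\log(p_F/\tilde q_\theta)$ under $P_*$. If $F$ restricts to $T_{\pm1}$ on this block, then $|Z_j|\le Ch$ by (A.2). Any other forest on the block either omits a rail or has no rung, so $\mathbb EZ_j\le-c$. In that case, Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_j}\le1$ for a small constant $\lambda$. Hence (A.1) and Lemma A.1 yield

$$\mathbb E_{P_*}\log(\tilde q_\theta/q)\ge-C(m+hK).\tag{A.4}$$

*The informative term.* Under $Q_{\theta_j}$, the tree $T_{\theta_j}$ has expected log-likelihood $2I(2a)+I(a+\delta)$. Every other forest on the block has at most $2I(2a)+I(a-\delta)$. The difference is at least $c_3\delta$ for a constant $c_3>0$.

Set $\hat\theta_j(F)=1$ if $F$ restricts to $T_{+1}$ on block $j$, and $\hat\theta_j(F)=-1$ otherwise. Let $H$ be the smallest Hamming distance from $\theta$ to one of $\hat\theta(F_1),\dots,\hat\theta(F_M)$. By (A.1) and Hoeffding's lemma,

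$$\mathbb E_{P_\theta}\max_i\log p_{F_i}\le K\{2I(2a)+I(a+\delta)\}-c_3\delta H+C\sqrt{Km}.$$

The expectation of $\log\tilde q_\theta$ falls short of the first term on the right by $KD(f_{a+\delta}\|f_a)\le CK\delta^2$. For $m\le K$, Lemma A.1 therefore gives

$$\mathbb E_{P_\theta}\log(\tilde q_\theta/q)\ge c_3\delta H-CK\delta^2-C\sqrt{Km}.$$

Choose a small constant $\delta_0\le a/2$ and a large constant $C_0$, and set

$$\delta=\max\Big\{\frac{\delta_0}{\sqrt n},\ C_0\sqrt{\frac mK}\Big\},\qquad\epsilon=\frac{\delta_0^2}{n\delta^2}\le1 .$$

If $m/d$ is below a small constant, then $\delta\le\delta_0$ and $m\le K/16$. We obtain

$$\mathbb E_{P_\theta}\log(\tilde q_\theta/q)\ge c_3\delta\,(H-K/16),\qquad \epsilon\delta K\ge c\tau.\tag{A.5}$$

*No short list comes close to $\theta$.* Let $\theta$ be uniform, and let $q=\hat p$ be the estimator. Compare $p^\theta$ with the distribution obtained by replacing every $Q_{\theta_j}$ by $Q_0$. By convexity of the divergence, the mutual information $\mathcal I$ between $\theta$ and the output satisfies

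$$\mathcal I\le4n\epsilon K\delta^2=4\delta_0^2K\le K/16.$$

The variational formula for relative entropy gives, for every $\lambda>0$,

$$\lambda\,\mathbb E\max_i\langle\hat\theta(F_i),\theta\rangle\le\mathcal I+m+\lambda^2K/2 .$$

Take $\lambda=1/2$. Since the maximum equals $K-2H$, we get $\mathbb EH\ge K/4$. Since $H\le K$, it also follows that $\mathbb P(H\ge K/8)\ge1/7$.

Combining (A.3), (A.4) and (A.5),

$$R(\hat p)-R^*\ge c_3\epsilon\delta(H-K/16)-C(m+hK).$$

For $c_0\le1$, the hypothesis $m\le c_0dn^{-2/3}$ implies $m\le c_0\tau$. Take $c_0$ small, and then $h$ small, so that $C(m+hK)\le c_3\epsilon\delta K/32$. Both assertions of part (b) now hold on average over $\theta$. Each therefore holds for some $\theta$. ∎

### A.2. Proof of Lemma 4.1

Marginalization and projection onto a convex set do not increase $L_2$ distances. Hence $\mathbb E\|q_u-p_u\|_2^2\le Cn^{-\gamma}$. We claim that

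$$\mathrm{dist}(p_{uv},\mathcal C_{uv})\le C(\|q_u-p_u\|_2+\|q_v-p_v\|_2).$$

If both univariate errors are at most $c_1/4$ in the sup norm, then $p_{uv}+(q_u-p_u)+(q_v-p_v)$ belongs to $\mathcal C_{uv}$, and the claim follows. Otherwise, Hölder continuity bounds the sum of the two $L_2$ errors below by a constant. The claim then follows from $q_uq_v\in\mathcal C_{uv}$.

Since

$$\|q_{uv}-p_{uv}\|_2\le\|\tilde p_{uv}-p_{uv}\|_2+\mathrm{dist}(p_{uv},\mathcal C_{uv}),$$

we obtain $\mathbb E\|q_{uv}-p_{uv}\|_2^2\le Cn^{-\gamma}$. Root $F^*$ at vertex 1. The chain rule gives

$$R(q_{F^*})-R^*\le D(p_1\|q_1)+\sum_{uv\in F^*}D(p_{uv}\|q_{uv}).\tag{A.6}$$

The estimates are bounded below, so each divergence is at most a constant times the squared $L_2$ error. ∎

### A.3. Proof of Theorem 4.2

The next lemma measures the gain from averaging $M$ random trees. Its constants are absolute.

**Lemma A.2.** *Let $F$ follow a tree law, and let $|y_e|\le b$ with $b\ge1$. Let $Y$ be the centered version of $\sum_{e\in F}y_e$, with variance $\sigma^2$, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Then*

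$$\lambda^2\sigma^2/4\le\psi(\lambda)\le\lambda^2\sigma^2\qquad\text{for }|\lambda|\le1/(3b).\tag{A.7}$$

*For $M\ge2$ independent copies of $Y$,*

$$\mathbb E\log\frac1M\sum_ie^{Y_i}\ge c\min\{\sigma^2/b,\ \sigma\sqrt{\log M}\}.\tag{A.8}$$

*Proof.* The derivative $\psi''(\lambda)$ is the variance of $Y$ under the tree law with weights $w_ee^{\lambda y_e}$. Let $\Pi'$ be the projection associated with this law, and put $G=e^{\lambda\Lambda/2}$. The range of $\Pi'$ is the image under $G$ of the range of $\Pi$. Therefore

$$\Pi'=G\Pi G^{-1}\Pi',\qquad (I-\Pi')G\Pi=0.$$

Since $G$ commutes with $\Lambda$,

$$(I-\Pi')\Lambda\Pi'=(I-\Pi')G\,\big[(I-\Pi)\Lambda\Pi\big]\,G^{-1}\Pi' .$$

By (2.2), $\psi''(\lambda)\le e^{2|\lambda|b}\sigma^2$. Exchanging the two laws gives $\psi''(\lambda)\ge e^{-2|\lambda|b}\sigma^2$. Integrating twice proves (A.7).

For (A.8), assume $\sigma>0$ and put

$$\lambda=\min\Big\{\frac1{6b},\frac{\sqrt{\log M}}{3\sigma}\Big\},\qquad t=\lambda^2\sigma^2,\qquad W=\frac1M\sum_ie^{\lambda Y_i}.$$

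By the power mean inequality, the left side of (A.8) is at least $\lambda^{-1}\mathbb E\log W$. It suffices to show that $\mathbb E\log W\ge ct$.

Suppose first that $t\ge24$. Since $M\ge e^{9t}$, (A.7) gives $\mathrm{Var}(W)/(\mathbb EW)^2\le e^{-5t}$. By Chebyshev's inequality, $\log W\ge t/4-1$ with probability at least $1/2$. In all cases, $\log W\ge\lambda M^{-1}\sum_iY_i$. The absolute value of this last variable has mean at most $\sqrt{t/M}\le1$. Thus

$$\mathbb E\log W\ge t/8-3/2\ge t/16.$$

Now suppose that $t\le24$, and let $Z=\lambda(Y_1-Y_2)$. Writing $W$ as an average over pairs and using concavity gives

$$\mathbb E\log W\ge\mathbb E\log\cosh(Z/2).$$

We have $\mathbb EZ^2=2t$ and

$$\mathbb EZ^4\le24(\mathbb E\cosh Z-1)\le24(e^{2t}-1)\le Ct.$$

Hence $\mathbb E[Z^2;|Z|\le z_0]\ge t$ for an absolute constant $z_0$. On $[-z_0,z_0]$ we have $\log\cosh(z/2)\ge cz^2$, which completes the proof. ∎

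From now on we condition on $\mathcal D_1$. For a tree law $\pi$, let $\mu_x$ and $\sigma_x^2$ be the mean and variance of $\log q_F(x)$. By (2.1) and (2.2),

$$\sigma_x^2=\sum_{e\prec e'}\omega_{ee'}(\ell_e(x)-\ell_{e'}(x))^2\le4V(\pi)\le4b^2d .\tag{A.9}$$

Let $\bar q$ be the average of the densities of $M$ independent trees from $\pi$. Put

$$\mathcal E_M(\pi)=\mathbb ER(\bar q)-R(q_{F^*}).$$

Let $\pi'$ be the update (3.1) of $\pi$ on a fresh observation $X$.

**Lemma A.3.** *There is an absolute constant $c_*\in(0,1/3]$ with the following property. If $M\ge2$ and $0<\eta\le c_*\min\{1/b,\sqrt{\log M/V(\pi)}\}$, then*

$$\mathbb E\log\frac{\pi'(F^*)}{\pi(F^*)}\ge\eta\,\mathcal E_M(\pi)+\eta^2\,\mathbb E\sigma_X^2 .\tag{A.10}$$

*For any $M\ge1$ and $0<\eta\le1/(3b)$, the left side is at least $\eta\,\mathcal E_M(\pi)-4\eta^2b^2d$.*

*Proof.* By (A.7),

$$\log\frac{\pi'(F^*)}{\pi(F^*)}\ge\eta\log q_{F^*}(X)-\eta\mu_X-\eta^2\sigma_X^2.$$

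If $c_*$ is small, (A.8) and (A.9) give $\mathbb E\log\bar q(x)\ge\mu_x+2\eta\sigma_x^2$ for every $x$. This proves (A.10). For the last assertion, use Jensen's inequality $\mathbb E\log\bar q(x)\ge\mu_x$ together with (A.9). ∎

The learning rate of Section 3.2 is

$$\eta=\frac{c_*}b\max\{n^{-1/2},\ (1+d/\log M)^{-1/2}\}.$$

If the second term attains the maximum, then (A.10) applies at every step. Otherwise we use the last assertion of Lemma A.3, and in this case $4\eta b^2d\le Cb\tau$.

There are $d^{d-2}$ spanning trees, so the increments of $\log\pi_t(F^*)$ sum to at most $d\log d$. In both cases,

$$\frac1{n_1}\sum_{t=1}^{n_1}\mathbb E\,\mathcal E_M(\pi_t)\le\frac{d\log d}{\eta n_1}+Cb\tau\le Cb\,\tau\log d .\tag{A.11}$$

Adding the bound of Lemma 4.1 proves the theorem. ∎

### A.4. Proof of Theorem 4.3

If $\log d\log n>n$, the uniform density already satisfies the bound, since its excess risk is at most $Cd$. Assume otherwise, and take

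$$\rho=\frac{C_1d\log d\log n}n,\qquad s=\lceil(\rho^2d)^{1/3}\rceil,\qquad J=\lceil C_2d\rceil,$$

where $C_1$ and $C_2$ are large constants. Then $s\le Cd$ and $s^{3/2}/\sqrt d\ge\rho$.

There are at most $nd^{5s}$ candidates. The logarithm of the total number of components is therefore at most

$$\log n+Cs\log d\le C(1+dn^{-2/3})\log^3(nd).$$

We again condition on $\mathcal D_1$. The first lemma shows that reweighting cannot increase the mass of any tree. Its proof uses the splitting technique for Markov chains (Nummelin, 1978).

**Lemma A.4.** *For every admissible list and every spanning tree $F$, we have $\int q_F\phi\le1$.*

*Proof.* Root $F$. Let $r_v$ denote the ratio on the edge from $v$ to its parent, with $r_v=1$ at the root. Consider a pair $(Z,\Omega)$, where $\Omega$ is a vertex set, with joint density

$$\prod_vq_v(z_v)\prod_{v\in\Omega}B^{-1}\prod_{v\notin\Omega}(r_v(z)-B^{-1}).$$

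Then $Z$ has density $q_F$. Given $Z$, the events $\{v\in\Omega\}$ are independent, with probabilities $1/(Br_v)\ge B^{-2}$. Given $\Omega$, the vector $Z$ follows a directed forest model in which the vertices of $\Omega$ have no parents. Their coordinates are therefore independent, with densities $q_v$.

Put $S_j=e_j\cup e_j'$ and

$$\phi_\Omega=\exp\sum_{j:\,S_j\subset\Omega}(\bar g_j/2-g_j).$$

Since $e^{-g}\le1-g/2$ on $[0,1]$,

$$\int e^{\bar g_j/2-g_j}\,q_{v_j}\,dz_{v_j}\le1.$$

By admissibility, earlier factors do not involve $z_{v_j}$. Integrating in decreasing order of $j$ gives $\mathbb E[\phi_\Omega(Z)\mid\Omega]\le1$.

On the other hand, $B^{-8}\le\mathbb P(S_j\subset\Omega\mid Z)\le1$. Jensen's inequality then gives $\mathbb E[\phi_\Omega(Z)\mid Z]\ge\phi(Z)$. Taking expectations proves the lemma. ∎

The next lemma is where two derivatives are needed.

**Lemma A.5.** *There is $c_4>0$ such that every probe satisfies $\mathbb E_p\bar g\ge c_4b_e$.*

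*Proof.* Put $\alpha=\|r_e-1\|_\infty$, so that $b_e/B\le\alpha\le B$. Since $\beta\ge2$, the gradient of $r_e$ has a bounded Lipschitz constant. Take a square of side $c'\sqrt\alpha$ inside the domain that contains a maximizer of $|r_e-1|$. On this square, $r_e-1$ is within $Cc'^2\alpha$ of an affine function with sup norm at least $\alpha$. The mean square of such an affine function is at least an absolute constant times $\alpha^2$. For small $c'$, it follows that

$$\|r_e-1\|_2^2\ge c\,b_e^3 .\tag{A.12}$$

Write $e=uv$, where $v$ is the vertex of the probe. The exponential function is $B$-Lipschitz on $[-b,b]$, and $\int r_eq_v\,dx_v=1$. So for every $x_u$ and every real $y$,

$$\int(\ell_e-y)^2q_v\,dx_v\ge\mathrm{Var}_{q_v}(\ell_e)\ge B^{-2}\int(r_e-1)^2q_v\,dx_v .\tag{A.13}$$

If $v\notin e'$, apply (A.13) with $y=\ell_{e'}$ and use $p_u\ge c_1$.

If $e'=vw$, then $\bar g$ depends only on $(x_u,x_w)$. By (D2),

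$$\mathbb E_p\bar g\ge c\int g\,q_uq_vq_w.$$

Now integrate over $x_u$ first, using (A.13) with $u$ and $v$ exchanged.

In both cases $\mathbb E_p\bar g\ge c\|r_e-1\|_2^2/b_e^2$, and (A.12) completes the proof. ∎

*Choosing a list.* Call a pair $e\prec e'$ *weak* if $b_e<d^{-1/2}$. Call any other pair *tied* if $\mathbb E_pg\le\kappa c_4b_e/2$, and *separated* otherwise.

Scan the tied pairs in order of nonincreasing $b_e$. Accept a pair if $e$ has an endpoint $v$ outside all previously accepted pairs, and stop after $s$ acceptances. This produces an admissible list. It depends on $p$, but it is among the lists that the estimator tries. Let $b_*$ be the value of $b_e$ at the $s$th acceptance, or zero if there are fewer than $s$.

The functions $g$ and $\bar g$ of a probe have Lipschitz constants at most $C/b_e\le Cd\,b_e$. For large $C_2$, the oscillation of $\kappa\bar g-g$ on a cell is thus at most $\kappa c_4b_e/4$. By Lemma A.5, our list satisfies

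$$\Gamma:=\mathbb E_p\log\underline\phi\ge\kappa c_4\,s\,b_*/4 .\tag{A.14}$$

By Lemma A.4, the candidate formed from this list and any $\bar q$ has risk at most $R(\bar q)-\Gamma$.

Let $S$ be the set of vertices in accepted pairs, so $|S|\le4s$. Every tied pair has either $e\subset S$ or $b_e\le b_*$. A tree has at most $|S|$ edges inside $S$. By (2.1), for every tree law, the weak and tied pairs together contribute at most

$$1+4sb^2+db_*^2\le C_3(s+db_*^2)\tag{A.15}$$

to $V(\pi)$, where $C_3\ge1$ is a constant.

*Progress at each step.* Call $\pi$ *bad* if $\mathcal E_{3^s}(\pi)>\rho+\Gamma$. By (A.10), an update from a bad law increases $\log\pi(F^*)$ in expectation by at least

$$\eta\rho+\eta\Gamma+\eta^2\,\mathbb E\sigma_X^2 .$$

We claim that one of these three nonnegative terms is at least $c\rho$. Write $V=V(\pi)$, and note that $\eta\ge c\sqrt{s/V}$ whenever $V\ge s$.

1. If $V\le4C_3s$, then $\eta\ge c$, and the first term suffices.

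2. If $4C_3s<V\le4C_3db_*^2$, then (A.14) gives $\eta\Gamma\ge cs^{3/2}/\sqrt d\ge c\rho$.

3. Otherwise, (A.15) shows that the separated pairs contribute at least $V/2$ to $V$. Each of them has $\mathbb E_p(\ell_e-\ell_{e'})^2\ge cb_e^3$. By (A.9), Hölder's inequality and (2.1),
$$\mathbb E\sigma_X^2\ge c\sum_{\text{separated}}\omega_{ee'}b_e^3\ge\frac{c\,(V/2)^{3/2}}{\sqrt d}.$$
Hence $\eta^2\,\mathbb E\sigma_X^2\ge cs\sqrt{V/d}\ge cs^{3/2}/\sqrt d\ge c\rho$.

The constant $c$ in this claim does not depend on $C_1$.

*Completing the proof.* In one batch, let $N\le n'$ be the number of initial consecutive bad laws. The event $\{N\ge t\}$ is determined by the first $t-1$ observations of the batch. Therefore

$$c\rho\,\mathbb EN\le\mathbb E\log\frac{\pi_{N+1}(F^*)}{\pi_1(F^*)}\le d\log d .$$

Since $n'\ge cn/\log n$, a large $C_1$ gives $\mathbb P(N=n')\le1/2$. The batches are independent, so with probability at least $1-1/n$ some law is not bad.

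On that event, one candidate has expected risk at most $R(q_{F^*})+\rho$, where the expectation is over the sampled trees. On the complementary event, any candidate with the empty list has risk at most $R(q_{F^*})+2bd$. Proposition 2.3 now yields

$$\mathbb ER(\hat p)-R(q_{F^*})\le\rho+\frac{2bd}n+\frac{\log n+5s\log d}{n_1+1}\le C\rho .$$

Lemma 4.1 completes the proof. ∎

### A.5. Proof of Theorem 5.1

*Upper bound.* Let $N_{uv}$ be the table of pair counts in $\mathcal D_1$, and put

$$q_{uv}=\frac{N_{uv}+1}{n_1+A^2}.$$

These estimates have compatible marginals, and $|\ell_e|\le b:=2\log(n+A^2)$. A binomial variable $N$ with parameters $(n_1,\alpha)$ satisfies $\mathbb E[\alpha/(N+1)]\le1/(n_1+1)$. Jensen's inequality therefore gives $\mathbb ED(p_{uv}\|q_{uv})\le A^2/n_1$. By (A.6) and data processing for the root term,

$$\mathbb ER(q_{F^*})-R^*\le Cd/n\le C\tau.$$

The proof of (A.11) used only compatibility and the bound $|\ell_e|\le b$, and its constant is absolute. It gives the stated upper bound.

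*Lower bound.* Apply the argument for Theorem 4.1(a) to independent coins with biases $1/2\pm c/\sqrt n$. This gives $\Delta_A\ge cd/n$, which suffices when $\log M$ is at least a small constant times $d$.

For smaller $M$, label three of the symbols $0,1,-1$. Define $P_\theta$ and $\tilde q_\theta$ on $\{\pm1\}^d$ as in Section A.1, with $\chi_{uv}=x_ux_v$ and with densities taken relative to the uniform distribution. Lemma A.1 and the derivation of (A.5) apply unchanged.

Replace $P_*$ by the point mass at the zero vector. Then $(1-\epsilon)P_*+\epsilon\tilde q_\theta$ is a tree distribution. To see this, attach the roots of the other components of $\tilde q_\theta$ to one root. Let that root equal $0$ with probability $1-\epsilon$, and let every child of a $0$ equal $0$. Below a nonzero parent, use the conditional distributions of $\tilde q_\theta$.

Let $q\in\mathcal P_{d,M}$ have finite risk, and let $q'$ be its conditional distribution on $\{\pm1\}^d$. Then $q'\in\mathcal P_{d,M}$. Compare $q$ with the tree just constructed, and discard the nonnegative divergence between the probabilities of the two regimes. This gives

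$$R(q)-R^*\ge\epsilon\,\mathbb E_{P_\theta}\log(\tilde q_\theta/q')\ge c\,\epsilon\delta\,(H-K/16).$$

The bound $\mathbb EH\ge K/4$ holds as before, so $\Delta_A\ge c\tau$. The loss (A.4) does not arise here, and so the condition $\log M\le c_0dn^{-2/3}$ is not needed. ∎

## References

Ammar, S., Leray, P., Defourny, B. and Wehenkel, L. (2008). High-dimensional probability density estimation with randomized ensembles of tree structured Bayesian networks. *European Workshop on Probabilistic Graphical Models*.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20.

Bach, F. R. and Jordan, M. I. (2003). Beyond independent components: Trees and clusters. *Journal of Machine Learning Research* 4, 1205–1233.

Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *ACM Symposium on Theory of Computing*. arXiv:2011.04144.

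Bhattacharyya, A., Gayen, S., George John, P., Sen, S. and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Burton, R. and Pemantle, R. (1993). Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Annals of Probability* 21, 1329–1371.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 462–467.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901.

Györfi, L., Kontorovich, A. and Weiss, R. (2021). Tree density estimation. arXiv:2111.11971.

Kirshner, S. (2007). Learning with tree-averaged densities and distributions. *Advances in Neural Information Processing Systems* 20.

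Liu, H., Lafferty, J. and Wasserman, L. (2012). Exponential concentration for mutual information estimation with application to forests. *Advances in Neural Information Processing Systems* 25.

Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J. and Wasserman, L. (2011). Forest density estimation. *Journal of Machine Learning Research* 12, 907–951. arXiv:1001.1557.

Meilă, M. and Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. *Statistics and Computing* 16, 77–92.

Meilă, M. and Jordan, M. I. (2000). Learning with mixtures of trees. *Journal of Machine Learning Research* 1, 1–48.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Schnitzler, F., Ammar, S., Leray, P., Geurts, P. and Wehenkel, L. (2011). Efficiently approximating Markov tree bagging for high-dimensional density estimation. *ECML PKDD*.

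Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics* 28, 75–87.
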